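# Instance-dependent one-sided Lipschitz bandits: the regret is a surface integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits on $[0,1]^d$, $d\ge2$, whose mean reward is one-sided Lipschitz. Potfer and Perchet (2026) bound the regret of Lipschitz bandits by a volume integral over the suboptimal actions, and state that the bound extends to this class. On instances with a positive gap, that would mean regret $O(\log T)$. We show that no algorithm with worst-case regret $O(T^a)$, $a<1$, achieves this, and we determine what is achievable. Among algorithms that guarantee regret $\epsilon T$ with probability $1-\delta$, the optimal regret on every positive-gap instance $f$ is $(2\mathcal S(f)+o(1))\,\epsilon^{1-d}\log(1/\delta)$. Here $\mathcal S(f)$ is an explicit integral over the boundary of the set of maximizers. One algorithm attains this constant on all such instances, with no smoothness assumption. When $\mathcal S(f)=0$, the optimal regret is still determined up to logarithms, by the size of a smallest approximate Pareto set. For algorithms with the minimax rate, every exponent in $[0,\frac{d-1}{d+2}]$ occurs.

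## 1 Introduction

Rewards in pricing and auctions are often regular in one direction only. Raising a price slightly can increase revenue only slightly, but it can also lose the sale. One-sided Lipschitz conditions describe this asymmetry. They suffice for discretization, and hence for the worst-case rate $\tilde O(T^{(d+1)/(d+2)})$ of Lipschitz bandits.

Potfer and Perchet (2026), cited below as PP, give instance-dependent guarantees for their algorithm PACO, of the form
$$R_T\le C\log T\int_{\mathcal X\setminus\mathcal X^\star}\frac{dx}{\max(\Delta(x),2^{-k_T})^{d+1}}.\tag{1}$$
Here $\Delta$ is the gap function, $\mathcal X^\star$ is the set of maximizers, and $2^{-k_T}$ is the last resolution reached. Their observation is that a large $\mathcal X^\star$ helps, because exploring it is free. Their Appendix E extends (1) to one-sided Lipschitz rewards and singles out instances with a positive gap as especially easy.

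We ask how small the regret on these instances can be. Their maximizers form a plateau that ends in a cliff. A small corner sticking out of the cliff could hide a better action, and no observation made on the plateau would reveal it. A learner with a worst-case guarantee must therefore step off the cliff in many places. The integral (1) does not see this cost. We compute it exactly.

### 1.1 Contributions

Our main result is a Lai–Robbins-type formula. Theorem 2 bounds the regret from below by a surface integral, on each positive-gap instance and even for algorithms designed for that instance. Theorem 1 gives a single algorithm that matches the bound, constant included.

It follows that the one-sided extension of (1) is false, and that changing the algorithm cannot restore it (Corollary 1). We also correct the corresponding rate for PACO (Proposition 1). The counterexample is discontinuous, so it does not bear on the two-sided results of PP.

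The surface integral vanishes on axis-parallel cliffs and on many fractal ones. Theorem 3 covers all cliffs up to logarithmic factors. Corollary 2 then gives a continuum of optimal exponents among instances with the same zooming dimension and the same maximizer dimension.

### 1.2 Related work

Exact regret constants originate with Lai and Robbins (1985) and Graves and Lai (1997). Magureanu et al. (2014) obtain them for finitely many Lipschitz arms as the value of a linear program, and our alternative instances are one-sided versions of theirs. The plan of estimating such a program, sampling from its solution and repairing mistakes is used by Lattimore and Szepesvári (2017).

On a continuum, the bounds of Kleinberg et al. (2008), Shekhar and Javidi (2022) and PP depend on packings or volumes of level sets, and do not identify constants. The closest exact result is due to Zhao (2026), who finds the constant in front of a volume integral for the sample complexity of certified Lipschitz optimization. That work also averages alternatives against a density and matches the result by a sampling density. Its explicit constant requires two-sided regularity and smoothness near the maximizers, and the limit $\delta\to0$ is taken first.

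Regret with one-sided regularity or jumps is studied in one dimension by Kleinberg and Leighton (2003), Cesa-Bianchi et al. (2019) and Bacchiocchi et al. (2025). The effect studied here requires $d\ge2$.

Approximate Pareto sets are studied by Papadimitriou and Yannakakis (2000). Diakonikolas and Yannakakis (2009) approximate the smallest one by set cover, using a full grid of oracle calls in general dimension. We combine greedy set cover with the Occam argument of Blumer et al. (1987), so that the number of *costly* calls is nearly optimal as well.

### 1.3 Setting and preliminaries

Let $\mathcal X=[0,1]^d$ with $d\ge2$. We write $\|\cdot\|$ for the sup norm, $\preceq$ and $\vee$ for the coordinatewise order and maximum, and $\mathbf 1=(1,\dots,1)$. The class $\mathcal F$ consists of the Borel functions $g:\mathcal X\to[0,\infty)$ that attain their maximum $g^\star$, have $g(\mathbf 0)\le1$, and satisfy
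$$g(y)-g(x)\le\|y-x\|\qquad\text{whenever }x\preceq y.\tag{2}$$
This is the one-sided assumption of PP with $L=1$. It implies $g\le2$.

At round $t$ the learner plays $x_t$ and observes $g(x_t)$ plus independent $N(0,1)$ noise. Its expected regret is $R_T(g)=\mathbb E\sum_{t\le T}(g^\star-g(x_t))$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-safe* at horizon $T$ if, for every $g\in\mathcal F$,
$$\mathbb P_g\Big(\sum_{t\le T}(g^\star-g(x_t))>\epsilon T\Big)\le\delta.$$

This is a uniform, finite-horizon version of the consistency requirement in the lower bound of PP. By Markov's inequality, worst-case expected regret $\bar R$ implies $(\bar R/(\delta T),\delta)$-safety. Our upper bounds concern the regime
$$\delta=T^{-b}\ \ (b>0\text{ fixed}),\qquad T^{-1/(d+2)}\log T\le\epsilon\le1/\log T.\tag{3}$$
The smallest $\epsilon$ corresponds to the minimax rate, up to a logarithm. Constants $c,C$ depend only on $d$ and $b$, unless a subscript indicates otherwise.

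**Positive-gap instances.** For a nonconstant $f\in\mathcal F$, put $\Delta=f^\star-f$ and $D=\mathcal X^\star=\{\Delta=0\}$. We say that $f$ has a *positive gap* if $\Delta_{\min}:=\inf_{\mathcal X\setminus D}\Delta>0$.

Applying (2) in steps shorter than $\Delta_{\min}$ shows that $D$ is a down-set: $x\preceq y\in D$ implies $x\in D$. In particular $\mathbf 0\in D$ and $\Delta\le1$. On the cube, a learner who is promised a positive gap can thus improve Theorem 3 of PP to zero regret. The question is what happens without that promise.

**The cliff.** The boundary $\Gamma=\partial D\cap(0,1)^d$ of a down-set is a Lipschitz hypersurface. It has an outer unit normal $\nu\succeq\mathbf 0$ almost everywhere. By (2), the map $u\mapsto\Delta(x+u\mathbf 1)+u$ is nondecreasing, so the jump $\Delta^+(x)=\lim_{u\downarrow0}\Delta(x+u\mathbf 1)\ge\Delta_{\min}$ exists on $\Gamma$. Define
$$\boxed{\ \mathcal S(f)=(d-1)!\int_\Gamma\frac{\nu_1\nu_2\cdots\nu_d}{(\nu_1+\dots+\nu_d)^{d-1}}\ \frac{d\mathcal H^{d-1}}{\Delta^+}\ }$$
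where $\mathcal H^{d-1}$ is surface measure.

**Grids.** For $r=2^{-k}$, let $G_r=\{0,r,\dots,1-r\}^d$. Let $\lfloor x\rfloor_r$ be the largest point of $G_r$ below $x\in\mathcal X$. A *diagonal* is a line parallel to $\mathbf 1$. At most $dr^{1-d}$ diagonals meet $G_r$.

## 2 Algorithm and Instance-Dependent Bounds

The algorithm tries to certify that the origin is nearly optimal, and switches to a worst-case method if it finds a better point. Its parameters are
$$M=\log\log T,\qquad\zeta=M^{-1/2},\qquad\epsilon'=(1-\zeta)\epsilon,\qquad\ell=(b+4)\log T,\qquad I=\frac{2\log(2/\delta)}{(1-2\zeta)^2}.$$
It uses a fine mesh $\eta\in(\frac{\epsilon}{2M},\frac\epsilon M]$ and a coarse mesh $\bar r\in[M\epsilon,2M\epsilon)$, both powers of two.

### 2.1 Comparison test

The routine $\mathrm{Test}(x,r)$ runs through $h=1,\frac12,\dots,r$. For each $h$, it pulls $\mathbf 0$ and $x$ until it has stored $n_h=\lceil8\ell/h^2\rceil$ rewards for each. Let $\hat\beta$ be the mean of the first $n_h$ rewards at $\mathbf 0$, minus the same mean at $x$.

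- If $\hat\beta\ge2h$, it returns *low, with depth $h$*.
- If $\hat\beta<-h$, it raises an *alarm*.
- If neither happens for any $h$, it returns *level*.

Stored rewards are reused, so repeating a test is free and gives the same answer. After any alarm, the learner runs successive elimination on $G_\eta$, with fresh samples, until the horizon.

### 2.2 Algorithm

**Algorithm 1 (Pilot and Design).**

1. *Coarse phases.* Set $A_1=\{\mathbf 0\}$. For $r=\frac12,\frac14,\dots,\bar r$, run $\mathrm{Test}(x,r)$ on each $x\in G_r$ with $\lfloor x\rfloor_{2r}\in A_{2r}$, and let $A_r$ be the set of level points. Then define the active points and the border band:
$$Z=\{z\in G_\eta:\lfloor z\rfloor_{\bar r}\in A_{\bar r}\},\qquad B=\{z\in Z:\lfloor z\rfloor_{\bar r}+\bar r\mathbf 1\notin A_{\bar r}\}.$$
2. *Pilot.* Let $\hat g_0$ be the mean of the first $n_\eta$ stored rewards at $\mathbf 0$, pulling more if needed. Pull each $z\in B$ afresh $\lceil M^3\rceil$ times, and let $\hat\Delta(z)$ be $\hat g_0$ minus the mean reward. Put $O=\{z\in B:\hat\Delta(z)>\zeta\}$.
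3. *Plateau.* Run $\mathrm{Test}(z,\eta)$ on each $z\in Z\setminus O$. Call $y\in O$ a *target* if no $z\in Z\setminus O$ has $z\preceq y$ and $\|y-z\|\le\epsilon'$. Put $O_y=\{z\in O:z\preceq y,\ \|y-z\|\le3\bar r\}$.
4. *Design.* Solve the linear program
$$\min_{m\ge0}\sum_{z\in O}m(z)\hat\Delta(z)\quad\text{subject to}\quad\sum_{z\in O_y}m(z)\hat\Delta(z)^2\ge I\ \text{ for every target }y.$$
Collect $n(z)=\lceil m(z)\rceil$ fresh rewards $Y_{z,j}$ at each $z\in O$.
5. *Repair.* For each target $y$, compute
$$I_y=\sum_{z\in O_y}n(z)\hat\Delta(z)^2,\qquad W_y=\sum_{z\in O_y}\hat\Delta(z)\sum_{j\le n(z)}(\hat g_0-Y_{z,j}).$$
If $W_y<(1-\zeta)I_y$, run $\mathrm{Test}(y,\eta)$.
6. *Commit.* Play $\mathbf 0$ until the horizon.

### 2.3 Integral bounds

**Theorem 1.** *In regime (3), Algorithm 1 is $(\epsilon,\delta)$-safe for all $T\ge T_0(d,b)$. For every positive-gap $f\in\mathcal F$, it satisfies*
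$$\limsup_{T\to\infty}\frac{\epsilon^{d-1}R_T(f)}{\log(1/\delta)}\le2\,\mathcal S(f).$$

*Proof insight.* Locating the cliff with high confidence at scale $M\epsilon$ has a lower-order cost. So does locating it with low confidence at scale $\epsilon/M$. Only Step 4 contributes to the limit, and its program has a feasible solution that follows the integrand of $\mathcal S(f)$. The full proof is in Appendix B.

**Remark 1.** Take a backward orthant with its apex at distance $\epsilon$ beyond a flat cliff. It meets the cliff in a simplex of area $(\epsilon\|\nu\|_1)^{d-1}/((d-1)!\prod_i\nu_i)$. The formula charges each such area $2\log(1/\delta)/\Delta^+$, which is the Lai–Robbins cost of one Gaussian arm.

### 2.4 Matching lower bounds

**Theorem 2.** *Let $\epsilon=\epsilon_T\to0$ and $\delta=\delta_T\le\frac12$ satisfy $\epsilon^{1-d}\log(1/\delta)=o(T)$. For every positive-gap $f\in\mathcal F$ and every sequence of $(\epsilon,\delta)$-safe algorithms,*
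$$\liminf_{T\to\infty}\frac{\epsilon^{d-1}R_T(f)}{\log(1/\delta)}\ge2\,\mathcal S(f).$$

These hypotheses hold throughout regime (3), so Theorem 1 is exact.

*Proof insight.* Each orthant in Remark 1 supports an alternative instance that agrees with $f$ on $D$. We average the resulting information constraints over the cliff, with weights for which no action contributes much more than its regret. The full proof is in Appendix C.

### 2.5 Asymptotic bounds

Let $f_\triangle$ be the indicator of $\{x_1+\dots+x_d\le1\}$. It is nonincreasing, so it belongs to $\mathcal F$. Its cliff has normal $\mathbf 1/\sqrt d$ and area $\sqrt d/(d-1)!$, so $\mathcal S(f_\triangle)=d^{1-d}$. Markov's inequality and Theorem 2 with $\delta=\frac12$ give the following.

**Corollary 1.** *Let $\frac{d+1}{d+2}\le a<1$. If $\sup_{g\in\mathcal F}R_T(g)=O(T^a)$, then $R_T(f_\triangle)=\Omega(T^{(1-a)(d-1)})$.*

For $f_\triangle$, the integral in (1) is at most $1$. The backward-thickness assumption of PP holds vacuously from rank $1$, since no gap lies in $(0,\frac12]$. Their one-sided extension therefore predicts $O(\log T)$. This contradicts Corollary 1, because PACO has the worst-case guarantee stated next. Their argument misses that actions with a large gap re-enter the discretization at every finer scale.

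**Proposition 1.** *Run one-sided PACO with confidence $T^{-3}$, using the oracle that splits each surviving dyadic cell into its $2^d$ children. Its regret is $O(T^{(d+1)/(d+2)}\log T)$ uniformly on $\mathcal F$.*

*Suppose that $f\in\mathcal F$, not necessarily with a positive gap, has $\mathrm{vol}(\mathcal X^\star)>0$. Suppose also that, for all $h\in(0,2]$, the set $\{0<\Delta\le h\}$ is covered by $C_fh^{-z}$ balls of radius $h/16$. Then*
$$R_T(f)=\tilde O\big(T^{\max(z+1,\,d-1)/(d+2)}\big).$$

The proof is in Appendix E. The exponent $\frac{z+1}{d+2}$ of PP thus survives for $z\ge d-2$. For $z<d-2$ it must be replaced by $\frac{d-1}{d+2}$, which is unimprovable by Corollary 1.

## 3 Degenerate cliffs

### 3.1 Setting

If almost every normal has a zero coordinate, then $\mathcal S(f)=0$ and Section 2 does not give the order of the regret. The following quantity does.

**Definition 2.** The *Pareto number* $\mathcal P(f,r)$ is the smallest size of a set $Q\subseteq\mathcal X\setminus D$ such that every $y\in\mathcal X$ with $\mathrm{dist}(y,D)\ge r$ satisfies $y\succeq p$ for some $p\in Q$.

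Such a $Q$ is an additive approximate Pareto set for the suboptimal region. For example, $\mathcal P(f,r)\le d$ when $D$ is a box.

### 3.2 Algorithm

Tests on the plateau cost no regret. The learner can therefore try candidate corners from most to least useful, and pay only for the first one that lies off the plateau.

**Algorithm 2 (Greedy Orthant Covering).** Run the phase below for $r=\frac12,\frac14,\dots$, ending with the first $r\le\epsilon/8$. Then play $\mathbf 0$ until the horizon. All tests in phase $r$ use precision $r$, and $y^-=(y-r\mathbf 1)\vee\mathbf 0$.

1. Set $U=G_r$ and $Q=\emptyset$. For $s=1,2,4,\dots$, perform $J=\lceil\log_2T\rceil+1$ rounds of (a) and (b), stopping when $U$ is empty.
   - (a) Draw $y$ uniformly from $U$ and test $y^-$. If it is level, delete $y$ from $U$. If it is low, record $y$ as a *witness*. Repeat until the round has $s$ witnesses, counted with multiplicity.
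   - (b) While some witness remains in $U$, sort the points $p\in G_r$ by decreasing number of distinct remaining witnesses $y\succeq p$. Test them in this order until one is low. Add that $p$ to $Q$ and delete all $y\succeq p$ from $U$.
2. For each $p\in Q$, run through $h=\frac12,\frac14,\dots,r$ and test all points of $G_r\cap(p+h\mathbb Z_{\ge0}^d)$. Move to the next $p$ as soon as all of them are low with depth at least $h$.

Step 1(b) always makes progress, because a witness $y$ dominates the low point $y^-$.

### 3.3 Regret guarantees

**Theorem 3.** *Let $f\in\mathcal F$ have a positive gap.*

*(a) If $\delta\le\frac1{16}$ and $2\epsilon\le\Delta_{\min}$, every $(\epsilon,\delta)$-safe algorithm satisfies*
$$R_T(f)\ge\min\Big\{\frac{\Delta_{\min}T}4,\ \frac{\mathcal P(f,3\epsilon)\log(1/\delta)}{8\,(1+d\log(1+1/\epsilon))}\Big\}.$$

*(b) In regime (3) and for $T\ge T_0(d,b)$, Algorithm 2 is $(\epsilon,\delta)$-safe and satisfies*
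$$R_T(f)\le C\Delta_{\min}^{-(d+1)}\big(1+\mathcal P(f,\epsilon/16)\big)\log^5T.$$

*Proof insight.* The regret of a safe algorithm defines a fractional cover by orthants, which can be rounded. Conversely, a greedy cover of enough random witnesses covers half of what remains. The full proofs are in Appendices C and D.

**Corollary 2.** *For every $\alpha\in[0,d-1]$, there is a $\{0,1\}$-valued $f\in\mathcal F$ on which the optimal regret, among algorithms with worst-case regret $\tilde O(T^{(d+1)/(d+2)})$, is $\tilde\Theta(T^{\alpha/(d+2)})$. Algorithm 2 attains all these rates simultaneously.*

All these instances have zooming dimension $0$ and maximizer dimension $d$, and their integral in (1) is at most $1$.

## 4 Conclusion

With one-sided regularity, a plateau of maximizers is free to explore, but its boundary is not. On positive-gap instances the cost of that boundary is a surface integral with an exact constant, and a Pareto number up to logarithms.

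The $o(1)$ terms in our formula are not uniform in $f$, and we have not optimized the logarithms in Theorem 3. Without a positive gap we prove only Proposition 1. An instance-wise formula combining volume and surface terms remains open.

## References

- F. Bacchiocchi, M. Castiglioni, A. Marchesi, N. Gatti (2025). Regret minimization for piecewise linear rewards: contracts, auctions, and beyond. arXiv:2503.01701.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth (1987). Occam's razor. *Inf. Process. Lett.*
- N. Cesa-Bianchi, T. Cesari, V. Perchet (2019). Dynamic pricing with finitely many unknown valuations. *ALT*.
- I. Diakonikolas, M. Yannakakis (2009). Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM J. Comput.*
- T. Graves, T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
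- R. Kleinberg, T. Leighton (2003). The value of knowing a demand curve. *FOCS*.
- R. Kleinberg, A. Slivkins, E. Upfal (2008). Multi-armed bandits in metric spaces. *STOC*.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- T. Lattimore, C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- S. Magureanu, R. Combes, A. Proutiere (2014). Lipschitz bandits: regret lower bounds and optimal algorithms. *COLT*.
- C. Papadimitriou, M. Yannakakis (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS*.
- M. Potfer, V. Perchet (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.
- S. Shekhar, T. Javidi (2022). Instance dependent regret analysis of kernelized bandits. *ICML*.
- A. Slivkins (2019). Introduction to multi-armed bandits. *Found. Trends Mach. Learn.*
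- R. Zhao (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## Appendix Overview

Appendix A contains the common tools. Appendix B proves Theorem 1, and Appendix C proves both lower bounds. Appendix D proves Theorem 3(b) and Corollary 2. Appendix E proves Proposition 1.

## A Concentration and geometric lemmas

### A.1 The comparison test

In the upper bounds, $T$ is large. We let exploration run to completion, since stopping at the horizon only reduces the regret. The tests, the pilot, the design and the fallback use independent tables of rewards.

Let $\mathcal E$ be the event that, for all $x\in G_\eta$ and $n\le T$, the mean of the first $n$ stored test rewards at $x$ is within $\sqrt{2\ell/n}$ of $g(x)$. We have $|G_\eta|\le T$ and $n_\eta\le T$. A union bound gives $\mathbb P(\mathcal E^c)\le2T^2e^{-\ell}\le\min(\delta/4,1/T)$.

**Lemma 1.** *Let $g\in\mathcal F$, $\beta=g(\mathbf 0)-g(x)$ and $\omega=g^\star-g(\mathbf 0)$. On $\mathcal E$, the routine $\mathrm{Test}(x,r)$ has these properties.*

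1. *Low with depth $h$ implies $r\le h\le\beta<6h$.*
2. *Level implies $-2r\le\beta<3r$.*
3. *An alarm implies $\beta<0$.*
4. *Its regret is at most $C\ell\,(1/\max(r,\beta)+\omega/r^2)$.*

*Proof.* At stage $h$ we have $|\hat\beta-\beta|\le h$. Passing that stage therefore requires $-2h\le\beta<3h$. Since $\beta\le1$, the last stage used satisfies $\beta<6h$. Claims 1–3 follow from the stopping rules. The test makes at most $9\ell/h^2$ pulls of each of $x$ and $\mathbf 0$, whose gaps are $\beta+\omega$ and $\omega$. This gives claim 4. ∎

On $\mathcal E$, a positive-gap instance thus raises no alarm. Tests in $D$ are level and free. Tests outside $D$ cost at most $C\ell/\Delta_{\min}$, and for $r\le\Delta_{\min}/3$ they are low with depth greater than $\Delta_{\min}/6$.

Regime (3) gives $\epsilon T\ge\epsilon^{-(d+1)}\log^{d+2}T$. Hence, for each fixed $j$,
$$M^j\epsilon^{-(d+1)}\log T=O(\zeta^2\epsilon T).\tag{4}$$

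For the fallback we use a standard bound (Slivkins, 2019, Chapter 1). On $K\le T$ arms with gaps at most $2$ and $1$-sub-Gaussian noise, successive elimination has regret $O(\sqrt{KT\log(T/\delta)})$ with probability $1-\delta/4$. Take $K=\eta^{-d}$ and add the discretization error, which is at most $\eta T$ by (2). With that probability, the fallback costs $O(\zeta^2\epsilon T)$.

### A.2 Geometry of the cliff

Fix a positive-gap $f$. For $y\in\mathbb R^d$, define
$$\rho(y)=\inf\{u\in\mathbb R:(y-u\mathbf 1)\vee\mathbf 0\in D\}.$$
Since $D$ is a down-set, the admissible $u$ form a half-line and $\rho$ is nondecreasing. Also $\rho(y+u\mathbf 1)=\rho(y)+u$, so $\rho$ is $1$-Lipschitz. We have $\rho\le0$ on $D$ and $\rho\ge0$ on $\mathcal X\setminus D$. On $\mathcal X$, $\mathrm{dist}(\cdot,D)=\max(\rho,0)$.

The set $\Sigma=\{\rho=0\}\subseteq(-\infty,1]^d$ is a Lipschitz graph over $\mathbf 1^\perp$, and $\Gamma=\Sigma\cap(0,1)^d$. For a set $E$, let $\sigma(E)$ be $\sqrt d$ times the $(d-1)$-volume of its projection onto $\mathbf 1^\perp$. On $\Sigma$ this is the measure $d\sigma=\|\nu\|_1\,d\mathcal H^{d-1}$. Because $\Sigma$ is a Lipschitz graph, its balls of radius $r$ have measure between $cr^{d-1}$ and $Cr^{d-1}$.

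By Rademacher's theorem and translation along $\mathbf 1$, the gradient $w=\nabla\rho$ exists at $\sigma$-almost every point of $\Sigma$. It is the probability vector $\nu/\|\nu\|_1$. Setting $\theta=(d-1)!\prod_iw_i$, we get
$$\mathcal S(f)=\int_\Gamma\frac{\theta}{\Delta^+}\,d\sigma.$$

**Lemma 2.** *(a) $\theta=0$ almost everywhere on $\Sigma\setminus\Gamma$.*

*(b) For a probability vector $w$ and $\tau>0$, the set $V(w,\tau)=\{v:w\cdot v=0,\ v\preceq\tau\mathbf 1\}$ satisfies*
$$\sigma(V(w,\tau))=\frac{\tau^{d-1}}{(d-1)!\prod_iw_i}\in(0,\infty].$$

*Proof.* (a) If $x\in\Sigma$ and $x_i<0$, then $\rho(x-ue_i)=0$ for all $u>0$, so $w_i=0$. On $\Sigma\cap\{x_i=0\}$ and $\Sigma\cap\{x_i=1\}$, the normal is $e_i$ almost everywhere, because two Lipschitz functions have equal gradients almost everywhere on the set where they coincide. Since $d\ge2$, we get $\theta=0$ there too.

(b) The set $\{v\preceq\tau\mathbf 1:w\cdot v\ge0\}$ has volume $\tau^d/(d!\prod_iw_i)$. Slicing it by the value of $w\cdot v$ shows that this volume equals $\int_0^\tau\sigma(V(w,u))\,du=\frac\tau d\,\sigma(V(w,\tau))$. ∎

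## B Proof of Theorem 1

Since $\hat\Delta^2>1/M$ on $O$, any minimizer in Step 4 has $m(z)\le MI$ for all $z$.

### B.1 Safety

Fix $g\in\mathcal F$ with maximizer $x^\star$, and work on $\mathcal E$.

Suppose that $\omega>0$ and that coarse phase $r$ ends without an alarm. We claim that $\lfloor x^\star\rfloor_r\in A_r$ and $\omega\le3r$. By induction this point is tested, and by (2) it has $\beta\le r-\omega<r$. It is therefore level, and Lemma 1 gives $-2r\le r-\omega$. This proves the claim.

Consequently $\omega\le6r$ during phase $r$, and each test in that phase costs at most $C\ell/r$. Step 1 costs at most $C\ell\bar r^{-(d+1)}$. Steps 2–5 run only if $\omega\le3\bar r$, and they cost at most
$$C\eta^{-d}\big(\ell\bar r/\eta^2+M^3+MI\big).$$
By (4), Steps 1–5 cost $O(\zeta^2\epsilon T)$ in total. So does the fallback, except with probability $\delta/4$.

If $\omega\le\epsilon'+3\eta$, the total regret is therefore at most $(1-\zeta+O(\zeta^2))\epsilon T\le\epsilon T$. It remains to show that otherwise Step 6 is reached with probability at most $\delta/2$.

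Let $\omega>\epsilon'+3\eta$ and $y=\lfloor x^\star\rfloor_\eta$, and suppose that Step 6 is reached. By the claim, $y\in Z$. Every $z\preceq y$ with $\|y-z\|\le\epsilon'$ has $g(z)>g(\mathbf 0)+2\eta$, so $\mathrm{Test}(z,\eta)$ would raise an alarm. Hence $y$ is a target and was not tested in Step 5. This means $W_y\ge(1-\zeta)I_y$.

Condition on the test table and the pilot. For $z\in O_y$, (2) gives $\hat g_0-g(z)\le\eta+3\bar r\le4\bar r$. Thus $W_y$ is Gaussian with variance $I_y$ and mean at most $4\bar rI_y/\zeta$. This mean is at most $\zeta I_y$, because $\bar r<2M/\log T$. Therefore
$$\mathbb P\big(W_y\ge(1-\zeta)I_y\big)\le e^{-(1-2\zeta)^2I/2}=\delta/2.$$
The three failure probabilities sum to at most $\delta$.

### B.2 A fractional cover

**Lemma 3.** *Fix a positive-gap $f$ and $\kappa\in(0,\frac14)$. For large $T$, there are weights $\pi\ge0$ on $G_\eta\setminus D$ such that*
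$$\sum_z\frac{\pi(z)}{\Delta(z)}\le(\mathcal S(f)+C_f\kappa)\,\epsilon^{1-d},$$
*and such that every $y\in G_\eta$ with $(1-\kappa)\epsilon\le\rho(y)\le\bar r$ satisfies $\pi\{z\preceq y:\|y-z\|\le3\bar r\}\ge1$.*

*Proof.* Put $\tau=(1-3\kappa)\epsilon$ and $\Sigma_j=\Sigma\cap[-j,1]^d$. Let $\pi_0$ be the measure $\tau^{1-d}(\theta+\kappa)\,\sigma$ on $\Sigma_3$. Define
$$N(x)=\{u\in\Sigma:u\preceq x+\tau\mathbf 1,\ \|u-x\|\le\bar r\}.$$
Call $x\in\Sigma_2$ *deficient* if $\pi_0(N(x))<1$.

*Few points are deficient.* Let $x\in\Sigma_2$ be a point of differentiability of $\rho$ and a Lebesgue point of $\theta$. Fix $\lambda\in(0,1)$ and $a<\infty$, and put $V'=V(w(x),\lambda)\cap\{\|v\|\le a\}$.

Uniformly over $v\in V'$ we have $\rho(x+\tau v)=o(\tau)$. Since $\bar r/\tau\to\infty$, the points $x+\tau v-\rho(x+\tau v)\mathbf 1$ eventually all lie in $N(x)$. They form a set of measure $\tau^{d-1}\sigma(V')$ within distance $O(\tau)$ of $x$. Hence
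$$\liminf_{T\to\infty}\pi_0(N(x))\ge(\theta(x)+\kappa)\,\sigma(V').$$
As $a\to\infty$ and $\lambda\to1$, Lemma 2(b) shows that the right side tends to $(\theta(x)+\kappa)/\theta(x)\in(1,\infty]$. So almost every $x$ is eventually not deficient. By dominated convergence, the deficient set has measure $o(1)$.

*Patching.* Consider the points $x\in\Sigma_1$ whose whole $\kappa\epsilon$-ball in $\Sigma$ is deficient. Take a maximal $\kappa\epsilon$-separated subset of them. The balls of radius $\kappa\epsilon/3$ around its points are disjoint and deficient, so the subset has $o(\epsilon^{1-d})$ points. Add a unit mass at each of them to $\pi_0$, and call the result $\pi_1$. Every $x\in\Sigma_1$ is now within $\kappa\epsilon$ of some $x'\in\Sigma$ with $\pi_1(N(x'))\ge1$.

*Moving to the grid.* Discard the mass at points $u$ with $u+\kappa\epsilon\mathbf 1\not\preceq\mathbf 1$. Let $\pi$ be the image of the remaining mass under
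$$\phi(u)=\lfloor(u+\kappa\epsilon\mathbf 1)\vee\mathbf 0\rfloor_\eta.$$
For large $T$ we have $\eta<\kappa\epsilon$. Since $\phi(u)\succeq u+(\kappa\epsilon-\eta)\mathbf 1$, it follows that $\phi(u)\notin D$.

Given $y$ as in the statement, put $x=y-\rho(y)\mathbf 1\in\Sigma_1$ and take $x'$ as above. Every $u\in N(x')$ satisfies
$$u+\kappa\epsilon\mathbf 1\preceq x+(\tau+2\kappa\epsilon)\mathbf 1\preceq y,\qquad\|y-u\|\le2\bar r+\kappa\epsilon\le3\bar r.$$
So $u$ is not discarded, and $u\preceq\phi(u)\preceq y$. This proves the covering property.

Finally, (2) gives $\Delta(\phi(u))\ge\Delta^+(u)-\kappa\epsilon$ for $u\in\Gamma$. We always have $\Delta(\phi(u))\ge\Delta_{\min}$. With Lemma 2(a),
$$\sum_z\frac{\pi(z)}{\Delta(z)}\le\tau^{1-d}\Big((1+o(1))\mathcal S(f)+\frac{\kappa\,\sigma(\Sigma_3)}{\Delta_{\min}}\Big)+o(\epsilon^{1-d}).\qquad∎$$

### B.3 Regret on a positive-gap instance

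Fix $f$ and $\kappa$. Call a cost *negligible* if its expectation is $o(\epsilon^{1-d}\log T)$. The event $\mathcal E^c$ contributes at most $1$, so we condition on a test table in $\mathcal E$.

**Step 1.** Phases with $r>\Delta_{\min}/6$ cost $O_f(\ell)$ in total. For $r\le\Delta_{\min}/3$, Lemma 1 gives $A_r=G_r\cap D$.

Now let $r\le\Delta_{\min}/6$. A tested point $x\notin D$ has a parent $u=\lfloor x\rfloor_{2r}\in D$ with $u+2r\mathbf 1\notin D$. Each diagonal contains at most one such $u$. Step 1 thus costs $O_f(\ell\bar r^{1-d})$, which is negligible because $\bar r\ge M\epsilon$ and $d\ge2$.

The same count gives
$$|B|\le d\bar r^{1-d}(\bar r/\eta)^d\le CM^{d+1}\epsilon^{1-d}.$$
Moreover, $Z$ is a down-set of $G_\eta$, and $Z\setminus B\subseteq D$.

**Steps 2 and 3.** The pilot costs at most $\lceil M^3\rceil|B|$, which is negligible. Call $z\in B$ *bad* if $|\hat\Delta(z)-\Delta(z)|>1/M$, and *good* otherwise. Each point is bad with probability at most $2e^{-M/8}$. For large $T$, a good point lies in $O$ exactly when it lies outside $D$.

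Call a target *spoiled* if it is within $3\bar r$ of a bad point. The expected number of bad points and spoiled targets is at most
$$M^{C}e^{-M/8}\epsilon^{1-d}.\tag{5}$$
Any cost of $O_f(M\log T)$ per such point is therefore negligible. This covers Step 3, where only bad points incur regret.

**Step 4.** Let $y$ be an unspoiled target, and let $u$ be the largest multiple of $\eta$ not exceeding $\epsilon'$. The point $(y-u\mathbf 1)\vee\mathbf 0$ lies in $Z$, and hence in $O$ by the definition of a target. It is good, so it is outside $D$. Thus $\rho(y)\ge u\ge(1-\kappa)\epsilon$. Also $\rho(y)\le\bar r$, because $\lfloor y\rfloor_{\bar r}\in D$. So Lemma 3 applies to $y$.

Every $z\in G_\eta\setminus D$ with $z\preceq y$ and $\|y-z\|\le3\bar r$ is a good point of $B$, and therefore belongs to $O_y$. It follows that
$$m_0(z)=\frac{I}{\hat\Delta(z)^2}\Big(\pi(z)\,\mathbb I\{z\text{ good}\}+\mathbb I\{z\text{ is a spoiled target}\}\Big)$$
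is feasible for the linear program.

On good points of $O$, the ratio $\hat\Delta/\Delta$ tends to $1$ uniformly. The optimal value is hence at most
$$(1+o(1))\,I\sum_z\frac{\pi(z)}{\Delta(z)}+\frac I\zeta\,\#\{\text{spoiled targets}\}.$$
The regret of Step 4 is at most $1+o(1)$ times this value, plus $MI$ per bad point, plus $|B|$ for rounding. By (5) and Lemma 3, up to negligible terms it is at most
$$2\,(\mathcal S(f)+C_f\kappa)\,\epsilon^{1-d}\log(1/\delta).$$

**Step 5.** Spoiled targets are negligible by (5). For an unspoiled target $y$ and $z\in O_y$,
$$\hat g_0-f(z)\ge\hat\Delta(z)-2\zeta^2\ge(1-\zeta/2)\hat\Delta(z),$$
since $\hat\Delta(z)\ge\Delta_{\min}/2$. So $y$ is retested with probability at most $e^{-\zeta^2I/8}\le e^{-M}$. These retests cost $O_f(|B|e^{-M}\ell)$ in expectation, which is negligible.

Step 6 is free. The algorithm does not depend on $\kappa$, so letting $\kappa\to0$ proves Theorem 1. ∎

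## C Lower bounds

### C.1 Change of measure

Let $\mu(E)=\mathbb E_f\sum_{t\le T}\mathbb I\{x_t\in E\}$, so that $R_T(f)=\int\Delta\,d\mu$. Let $H$ be the binary entropy in nats.

**Lemma 4.** *Let $f$ have a positive gap, let the algorithm be $(\epsilon,\delta)$-safe, and let $\tau>\epsilon$. There is $p\in[0,1]$ with $1-p\le R_T(f)/(\Delta_{\min}(1-\epsilon/\tau)T)$ such that every $y\in\mathcal X$ with $\rho(y)\ge\tau$ satisfies*
$$\frac12\Big(1+\frac\tau{\Delta_{\min}}\Big)^2\int_{z\preceq y}\Delta(z)^2\,d\mu(z)\ge p\log\frac1\delta-H(p).$$

*Proof.* Let $E$ be the event that fewer than $(1-\epsilon/\tau)T$ actions lie outside $D$, and put $p=\mathbb P_f(E)$. Markov's inequality gives the bound on $1-p$. Define
$$g(z)=\begin{cases}\max\{f(z),\ f^\star+\tau-\|y-z\|\}&\text{if }z\preceq y,\\ f(z)&\text{otherwise.}\end{cases}$$
To check (2), take $z\preceq z'$. If $g(z')=f(z')$, use (2) for $f$ together with $g\ge f$. Otherwise $z\preceq z'\preceq y$, and the triangle inequality applies.

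Since $\mathrm{dist}(y,D)\ge\tau$, we have $g=f$ on $D$. Thus $g\in\mathcal F$, its maximum is $g(y)=f^\star+\tau$, and every action in $D$ has gap $\tau$ under $g$. Safety gives $\mathbb P_g(E)\le\delta$.

The chain rule and data processing for relative entropy yield
$$\tfrac12\int(g-f)^2\,d\mu\ge\mathrm{kl}(p,\mathbb P_g(E))\ge p\log(1/\delta)-H(p).$$
Finally, $0\le g-f\le(1+\tau/\Delta_{\min})\,\Delta\,\mathbb I\{z\preceq y\}$. ∎

### C.2 Proof of Theorem 2

We may assume that $\mathcal S(f)>0$ and that the limit inferior is finite. Pass to a subsequence attaining it, so that $R_T(f)=o(T)$. Fix a small $\kappa>0$ and put $\tau=(1+\kappa)\epsilon$. In Lemma 4 we then have $p\to1$. Uniformly over $y\in\mathcal X$ with $\rho(y)\ge\tau$,
$$\int_{z\preceq y}\Delta^2\,d\mu\ge(2-o(1))\log(1/\delta).\tag{6}$$

By the theorems of Lusin and Egorov, there is a compact $K\subseteq\Gamma$ with $\int_K\theta/\Delta^+\,d\sigma\ge\mathcal S(f)-\kappa$ on which:

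- $w$ is continuous, and $\min_iw_i\ge w_*$ for some $w_*>0$;
- $\rho(x+v)=w(x)\cdot v+o(\|v\|)$ uniformly in $x$;
- $\Delta(x+u\mathbf 1)\to\Delta^+(x)$ uniformly as $u\downarrow0$.

For large $T$, $K+\tau\mathbf 1\subseteq\mathcal X$. For $z\in\mathcal X\setminus D$, let $K_z=\{x\in K:z\preceq x+\tau\mathbf 1\}$. All the estimates below are uniform in $z$.

*Localization.* Put $a=2/w_*$. Every $x\in K_z$ has $\|x-z\|\le a\tau$. Otherwise $z_i<x_i-a\tau$ for some $i$, and monotonicity would give
$$0\le\rho(z)\le\rho(x+\tau\mathbf 1-a\tau e_i)\le-\tau+o(\tau),$$
which is impossible. By (2), it follows that
$$\Delta(z)\le\Delta(x+\tau\mathbf 1)+(a+1)\tau\le(1+o(1))\,\Delta^+(x).\tag{7}$$

*Measure of $K_z$.* Suppose that $K_z$ is nonempty, and fix $x_0\in K_z$. For $x\in K_z$, expanding $\rho$ at $x_0$ gives
$$u:=w(x_0)\cdot(x-z)=\rho(x)-\rho(z)+o(\tau)\le\kappa\tau.$$
Hence $z-x+u\mathbf 1\in V(w(x_0),(1+\kappa)\tau)$. So the projection of $K_z$ along $\mathbf 1$ lies in that of $z-V(w(x_0),(1+\kappa)\tau)$. Lemma 2(b) gives
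$$\sigma(K_z)\le((1+\kappa)\tau)^{d-1}/\theta(x_0).$$
On $K_z$ we have $\theta\le(1+o(1))\theta(x_0)$. Combining this with (7),
$$\Delta(z)\int_{K_z}\frac\theta{\Delta^+}\,d\sigma\le(1+o(1))(1+\kappa)^{2(d-1)}\epsilon^{d-1}.\tag{8}$$

*Averaging.* Apply (6) at $y=x+\tau\mathbf 1$ and integrate over $x\in K$ against $(\theta/\Delta^+)\,d\sigma$. By Tonelli's theorem and (8),
$$(2-o(1))(\mathcal S(f)-\kappa)\log\frac1\delta\le\int\Delta(z)^2\int_{K_z}\frac\theta{\Delta^+}\,d\sigma\,d\mu(z)\le(1+o(1))(1+\kappa)^{2(d-1)}\epsilon^{d-1}R_T(f).$$
Let $T\to\infty$, then $\kappa\to0$. ∎

### C.3 Proof of Theorem 3(a)

Assume $\mathcal P(f,3\epsilon)\ge1$ and $R_T(f)\le\Delta_{\min}T/4$. Lemma 4 with $\tau=2\epsilon$ then has $p\ge\frac12$, and its right side is at least $\frac14\log(1/\delta)$. Since $\Delta\le1$ and $\tau\le\Delta_{\min}$,
$$\int_{z\preceq y}\Delta\,d\mu\ge\tfrac18\log(1/\delta)\qquad\text{for all }y\in\mathcal X\text{ with }\rho(y)\ge2\epsilon.$$
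So the probability measure $\Delta\,d\mu/R_T(f)$ on $\mathcal X\setminus D$ gives each such orthant mass at least $q=\log(1/\delta)/(8R_T(f))$. In particular $q\le1$.

Round each $y\in\mathcal X$ with $\rho(y)\ge3\epsilon$ down to $\epsilon\mathbb Z^d$. This yields at most $N=(1+1/\epsilon)^d$ points, all with $\rho\ge2\epsilon$. Draw $k=\lfloor\log N/q\rfloor+1$ independent points from the measure. Since $Ne^{-kq}<1$, with positive probability every rounded point dominates a draw. Hence $\mathcal P(f,3\epsilon)\le k\le(1+\log N)/q$, which rearranges to the claim. ∎

## D Analysis of Algorithm 2

### D.1 Proof of Theorem 3(b)

**Safety.** Fix $g\in\mathcal F$, work on $\mathcal E$, and suppose that phase $r$ ends without an alarm. Each $y\in G_r$ falls under one of three cases.

- The point $y^-$ was level, so $g(y)\le g(\mathbf 0)+3r$.
- The point $y$ lies in $x+[0,h]^d$ for a low $x$ of depth at least $h$, so $g(y)\le g(\mathbf 0)$.
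- The point $y$ was itself tested in Step 2, so $g(y)\le g(\mathbf 0)+2r$.

Therefore $\omega\le4r$. Each phase thus starts with $\omega\le8r$, and costs at most $C\ell r^{-(d+1)}$ by Lemma 1. By (4), exploration costs $o(\epsilon T)$. So does the fallback, except with probability $\delta/4$. Committing to $\mathbf 0$ costs at most $\epsilon T/2$. This proves safety.

**Regret.** Fix a positive-gap $f$ and a test table in $\mathcal E$. Phases with $r>\Delta_{\min}/3$ cost at most $C\ell\Delta_{\min}^{-(d+1)}$ in total. In every other phase, a point is low exactly when it is outside $D$.

Fix such a phase. Put $m=\max(1,\mathcal P(f,\epsilon/16))$ and $F=\{y\in U:y^-\notin D\}$. Each $y\in F$ has $\rho(y)\ge r>\epsilon/16$. Rounding the corners in Definition 2 up to the grid shows that $F$ is covered by at most $m$ forward orthants with corners in $G_r\setminus D$.

Each choice in Step 1(b) therefore removes at least a fraction $1/m$ of the remaining witnesses. There are at most $T$ distinct witnesses, so a round selects at most $k=\lfloor m\log T\rfloor+1$ corners.

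The witnesses of a round are independent and uniform on the current $F$. There are at most $T^k$ nonempty unions of at most $k$ grid orthants. The probability that one of them contains all $s$ witnesses but less than half of $F$ is at most $T^k2^{-s}$. This is at most $T^{-2}$ once $s\ge s_0:=(k+2)\log_2T$.

Except with probability $JT^{-2}$, the $J$ rounds at the first such $s$ therefore empty $F$. After that, Step 1 sees no more low answers. Each round sees at most $2s$ low answers. So Step 1 sees at most $8Js_0\le Cm\log^3T$ in total, and this also bounds $|Q|$.

In Step 2, all tested points lie outside $D$ and have depth greater than $\Delta_{\min}/6$. Each $p\in Q$ thus requires at most $C\Delta_{\min}^{-d}$ tests. A low test costs at most $C\ell/\Delta_{\min}$, and there are $O(\log T)$ phases. Multiplying these factors gives the bound. The failure events contribute $O(1)$. ∎

### D.2 Proof of Corollary 2

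Choose a compact $K\subseteq[\frac14,\frac34]^d\cap\{\sum_ix_i=d/2\}$ whose covering and packing numbers at scale $r$ are of order $r^{-\alpha}$. A point works for $\alpha=0$, and a piece of the hyperplane works for $\alpha=d-1$. In between, take an affine copy of a product of $d-1$ self-similar Cantor sets of dimension $\alpha/(d-1)$.

Let $f(x)=0$ if $x\succeq z$ for some $z\in K$, and $f(x)=1$ otherwise. Then $f\in\mathcal F$, $\Delta_{\min}=1$ and $D\supseteq[0,\frac14)^d$. Let $r<\frac14$.

If $\mathrm{dist}(y,D)\ge r$, then $y\succeq z+\frac r2\mathbf 1$ for some $z\in K$. So $y$ dominates a point of any $\frac r2$-net of $K$, and $\mathcal P(f,r)=O(r^{-\alpha})$.

Conversely, for $z\in K$ the point $y=z+r\mathbf 1$ has $\mathrm{dist}(y,D)\ge r$. Any $p\notin D$ has $\sum_ip_i\ge d/2$, so $p\preceq y$ forces $\|y-p\|\le dr$. Points of $K$ more than $2dr$ apart therefore need different corners. Hence $\mathcal P(f,r)=\Theta(r^{-\alpha})$.

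For the lower bound on the regret, apply Markov's inequality and Theorem 3(a) with $\delta=\frac1{16}$. For the upper bound, apply Theorem 3(b) with $\epsilon=T^{-1/(d+2)}\log T$ and $b=1$. The worst-case expected regret of that algorithm is at most $\epsilon T+2$. ∎

## E Proof of Proposition 1

Let $S_r\subseteq G_r$ be the arms of PACO in the phase with resolution $r$. We use three facts from the elimination analysis of PP (Propositions 1–2, the first-phase-onward stopping rule, and the proof of Lemma 8). They need only (2), and hold with probability $1-O(T^{-3})$.

1. Each $a\in S_r$ is pulled at most $C\log T/\max(\Delta(a),r)^2$ times in that phase.
2. For every maximizer $x^\star$, the arm $\lfloor x^\star\rfloor_r$ survives each completed phase.
3. Every survivor of a completed phase has gap at most $4r$ and was pulled at least $r^{-2}$ times.

By fact 3 for the preceding phase, $|S_r|\le\min(r^{-d},CTr^2)$. Fact 1 then bounds the regret by $C\log T\sum_r\min(r^{-(d+1)},Tr)$. This proves the worst-case claim.

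Now assume the additional hypotheses. By fact 2, a completed phase has at least $\mathrm{vol}(\mathcal X^\star)r^{-d}$ survivors. By fact 3, every phase that starts therefore has $r\ge c_fT^{-1/(d+2)}$.

Phases with $r>\frac1{16}$ cost $O(\log T)$. Fix $r\le\frac1{16}$. There are $O_f(r^{-z})$ arms with $0<\Delta\le32r$, and each costs $O(\log T/r)$.

Next take a dyadic $h\in[64r,2]$ and a ball of radius $h/16$. We claim that within this ball, each diagonal contains at most one arm with gap in $(h/2,h]$. Suppose that $a$ and $a'=a+jr\mathbf 1$, with $j\ge1$, were two such arms. The parent $u=\lfloor a'\rfloor_{2r}$ satisfies $a\preceq u\preceq a'$. By (2),
$$\Delta(u)\ge\Delta(a)-h/8>3h/8>8r.$$
This contradicts fact 3, since $u$ survived the preceding phase.

There are thus $O_f(h^{-z}(h/r)^{d-1})$ arms with gap in $(h/2,h]$. Together they cost $O_f(r^{1-d}h^{d-2-z}\log T)$. This expression is monotone in $h$, so it is $O_f(r^{-\max(z+1,d-1)}\log T)$. Summing over $h$ and over $r\ge c_fT^{-1/(d+2)}$ completes the proof. ∎
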